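# Near-optimal point source placement by a randomly perturbed measure space problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Placing $N$ non-negative point sources so that the solution of an elliptic equation best tracks a target is NP-hard. We show that the convex relaxation in measure space, with white noise added to the target, solves this problem up to a constant factor in the number of sources. For every target and every $N$ there is a noise level at which, with probability at least $1/2$, the relaxed solution has at most $CN$ sources and costs no more than the best design with $N$ sources. The operator is assumed to have analytic coefficients and to satisfy a maximum principle, and the admissible sites lie on an analytic hypersurface enclosing the observation domain. In dimension $n\ge3$, the observation domain must also come close to all of this hypersurface. Without the last condition, the underlying cost estimate holds with $N^{n-1}$ in place of $N$, and this exponent is sharp. No separation or non-degeneracy of the sources is required.

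## 1 Introduction

The subject of this paper is the placement problem

$$
(\mathcal P_N)\qquad
\begin{cases}
\min\ J(u)=\dfrac12\|y-z\|_{L^2(\omega_o)}^2+\alpha\|u\|_{\mathcal M}\\[4pt]
\text{subject to } Ay=u,\quad y|_{\partial\Omega}=0,\quad u=\sum_{j=1}^N u_j\delta_{x_j},\quad u_j\ge0,\quad x_j\in K .
\end{cases}
$$

Here $A$ is an elliptic operator on $\Omega\subset\mathbb R^n$, $\omega_o$ is the observation domain, $K$ is a compact set of admissible sites, and $\alpha\ge0$. We write $J_N$ for the optimal value and $\#u$ for the number of points in the support of a measure $u$.

Following the $L^1$ approach of Stadler [21], Clason and Kunisch [6] proposed to drop the bound on $\#u$ and minimize over all measures. They introduced partial observation and non-negativity into this setting in order to position light sources in photochemotherapy. The relaxed problem is convex, and its analysis and discretization are well developed [5, 7]. This theory does not say how the resulting design compares with a solution of $(\mathcal P_N)$. The relaxed solution need not even contain a point source (Remark 2.5).

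General results on sparse approximation do not settle the question. Support recovery theorems [9, 10] concern data close to the image of a sparse measure and require a non-degenerate dual certificate. For non-negative linear systems, the algorithm of [4] uses $O(N/\varepsilon^3)$ terms and incurs an error $\varepsilon$. For arbitrary matrices, no efficient method comes within a constant factor of the optimal number of terms, under a standard complexity assumption [11].

We prove that a random perturbation of the relaxation does achieve a constant factor. Suppose that $A$ has analytic coefficients and that $K$ lies on an analytic hypersurface $\Sigma$ enclosing $\omega_o$ (Assumption 2.1). Let $u_\sigma$ solve the relaxed problem after white noise of strength $\sigma$ has been added to $z$. Then, with $J$ the unperturbed cost,

$$
\mathbb E\big[J(u_\sigma)+\sigma^2\,\#u_\sigma\big]\le J_N+C\sigma^2N^\kappa\qquad\text{for all }N\ge1. \tag{1.1}
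$$

The exponent is $\kappa=1$ if $n=2$ or if $\omega_o$ contains a parallel surface sufficiently close to $\Sigma$. Otherwise it is $\kappa=n-1$, which cannot be improved in general. The constant is independent of $z,\alpha,\sigma,N$ and $K$, so it is also uniform over all grids of candidate sites.

For $\kappa=1$ we deduce that, for suitable $\sigma$, the bounds $\#u_\sigma\le CN$ and $J(u_\sigma)\le J_N$ hold together with probability at least $1/2$. For $\kappa=1$ and $\alpha>0$, we also extend (1.1) to solid control domains surrounding $\Sigma$. The constant then depends on $K$, and there is an additional term that is logarithmic in $\sigma/\alpha$.

The closest earlier work is in statistics. The reduction of an oracle inequality to the statistical dimension [1] of a tangent cone is taken from Bellec [3]. Counting active parameters through Stein's identity [22] follows [16, 20]. Jiang [14] uses random weights to obtain polylogarithmic support bounds for maximum likelihood estimators of Gaussian mixtures. Adaptation of such estimators to the structure of the mixture is studied in [12, 25]. In particular, [25] gives separation-free bounds whose constants depend on the number of components. The main new ingredient here is Theorem 3.5. For $\kappa=1$ it shows that the tangent cone at any configuration of $N$ sources is almost contained in a space of dimension linear in $N$.

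Section 2 sets up the perturbed problem. Section 3 contains the estimate for tangent cones, from which Section 4 derives the guarantees. Section 5 gives two examples, which show that the exponent $n-1$ is sharp and that $(\mathcal P_N)$ is NP-hard.

Unless stated otherwise, $C,c>0$ denote constants depending only on $A,\Omega,\Sigma,\omega_o$. We put $H=L^2(\omega_o)$ and write $\mathbb B_s=\{w\in\mathbb C^n:|w|_\infty<s\}$. Unmarked norms are Hilbert space norms, or the total variation norm for measures.

## 2 Problem formulation and random perturbation

The following hypotheses hold throughout.

**Assumption 2.1.** The set $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded Lipschitz domain. The operator
$$Ay=-\operatorname{div}(a\nabla y)+b\cdot\nabla y+a_0y$$
has real-analytic coefficients near $\overline\Omega$. The matrix $a$ is symmetric and positive definite, $a_0\ge0$, and $a_0-\operatorname{div}b\ge0$. The domain $D\Subset\Omega$ is bounded by a connected real-analytic hypersurface $\Sigma$. The set $\omega_o\Subset D$ is open and non-empty, and $K\subset\Omega\setminus D$ is compact and non-empty.

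Except in Theorem 4.4, we also assume $K\subset\Sigma$.

Both $A$ and $A^*$ are coercive on $H_0^1(\Omega)$ and satisfy the maximum principle. We use two classical regularity results [17]. First, if $U'\Subset U\subset\Omega$, then solutions of $Av=0$ or $A^*v=0$ in $U$ satisfy

$$
\sup_{U'}|\partial^\beta v|\le C^{|\beta|+1}\beta!\,\|v\|_{L^2(U)},\qquad C=C(A,U',U). \tag{2.1}
$$

Second, a solution with analytic Dirichlet data on an analytic part of the boundary continues analytically across that part.

For $f\in L^2(\Omega)$ with compact support in $D$, let $p_f\in H^1_0(\Omega)$ solve $A^*p_f=f$. The state $y_t$ of a signed measure $t$ on $K\cup\Sigma$ is characterized in $D$ by
$$\int y_tf\,dx=\int p_f\,dt .$$
It solves $Ay_t=0$ in $D$. The control-to-state mapping $St=y_t|_{\omega_o}$ sends weakly-$\star$ convergent sequences to strongly convergent ones, by (2.1).

Fix $R\ge1$ with $\Omega\subset\mathbb B_R$. Let $\mathcal A$ be the Banach space of bounded holomorphic functions on $\mathbb B_R$ that are real at real points, with the supremum norm. Put $\Sigma_d=\{x\in D:\operatorname{dist}(x,\Sigma)=d\}$.

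**Lemma 2.2.** *There is $d_0=d_0(A,\Omega,\Sigma)>0$ with the following property. If an open set $\omega\Subset D$ contains $\Sigma_d$ for some $d\in(0,d_0)$, then*

$$
\Big|\int g\,dt\Big|\le C_\omega\|g\|_{\mathcal A}\|y_t\|_{L^2(\omega)}\qquad\text{for all }g\in\mathcal A,\ t\in\mathcal M(\Sigma). \tag{2.2}
$$

*Proof.* Let $v_g$ solve $A^*v_g=0$ in $\Omega\setminus\overline D$, with $v_g=g$ on $\Sigma$ and $v_g=0$ on $\partial\Omega$. By boundary regularity, $g\mapsto\partial^\beta v_g(x)$ is a bounded functional for each $x\in\Sigma$. Hence the sets
$$\{g\in\mathcal A:\ \sup\nolimits_\Sigma|\partial^\beta v_g|\le k^{|\beta|+1}\beta!\ \text{ for all }\beta\},\qquad k\in\mathbb N,$$
are closed, convex and symmetric. They cover $\mathcal A$, because each $v_g$ continues analytically across $\Sigma$. By Baire's theorem, one of them contains a ball about $0$.

Consequently all $v_g$ continue, as solutions, to one tubular neighborhood $\{\operatorname{dist}(\cdot,\Sigma)<d_0\}$, with $C^2$ norm at most $C\|g\|_{\mathcal A}$ there.

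Choose $\epsilon<\min(d,d_0-d)$ such that $\Sigma_{d'}\subset\omega$ for $|d'-d|\le\epsilon$. Let $\chi$ be smooth, equal to $1$ outside $D$ and at depth at most $d-\epsilon$ in $D$, and equal to $0$ at depth at least $d+\epsilon$. Then $f=A^*(\chi v_g)$ is supported in $\omega$ and satisfies $\|f\|\le C_\omega\|g\|_{\mathcal A}$. Since $p_f=\chi v_g$ equals $g$ on $\Sigma$, (2.2) follows. $\square$

We say that $\omega_o$ *lines* $\Sigma$ if it contains $\Sigma_d$ for some $d\in(0,d_0)$. This is the case when sources in a thin boundary layer illuminate the whole interior. Set

$$
\kappa=1\ \text{ if }\omega_o\text{ lines }\Sigma,\qquad \kappa=n-1\ \text{ otherwise}.
$$

In the plane, $\kappa$ is always $1$.

In either case $S$ is injective on $\mathcal M(\Sigma)$. Indeed, $St=0$ gives $y_t=0$ in $D$ by analyticity, and then $t$ annihilates all polynomials by (2.2). Since the probability measures on $\Sigma$ are weakly-$\star$ compact, it follows that

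$$
\|u\|\le C\|Su\|\qquad\text{for all }u\ge0\text{ on }\Sigma. \tag{2.3}
$$

To define the perturbation, let $(e_i)$ be an orthonormal basis of $H$, let $\xi_i$ be independent standard normal variables, and put
$$\xi(h)=\sum_i\xi_i\langle h,e_i\rangle,\qquad \zeta=\sum_i\xi_i\,p_{e_i}.$$
On a smooth neighborhood $U\Subset\Omega\setminus\overline\omega_o$ of $K\cup\Sigma$, the map $f\mapsto p_f$ is bounded from $H$ into every Sobolev space $H^s(U)$. It is therefore Hilbert–Schmidt into each of them. So the series for $\zeta$ converges in $C(K\cup\Sigma)$, almost surely and in mean square. Almost surely, $\xi(St)=\int\zeta\,dt$ for all $t$.

Formally replacing $z$ by $z+\sigma\xi$ in the relaxed problem, and dropping a constant, gives

$$
(\mathcal R_\sigma)\qquad \min_{u\in\mathcal M(K),\ u\ge0}\ J(u)-\sigma\int\zeta\,du .
$$

This is the problem with non-negative controls from [6], with the weight $\alpha$ replaced by the smooth function $\alpha-\sigma\zeta$.

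**Proposition 2.3.** *For $\sigma\ge0$, problem $(\mathcal R_\sigma)$ has a unique solution $u_\sigma$, and $\|u_\sigma\|\le C(\|z\|+\sigma\|\zeta\|_{C(\Sigma)})$. Among non-negative measures it is characterized by*

$$
q:=p_{Su_\sigma-z}+\alpha-\sigma\zeta\ge0\ \text{ on }K,\qquad \int q\,du_\sigma=0. \tag{2.4}
$$

*For every $\nu\ge0$ on $K$,*

$$
J(u_\sigma)\le J(\nu)+\sigma\xi(h)-\tfrac12\|h\|^2,\qquad h=S(u_\sigma-\nu). \tag{2.5}
$$

*Proof.* Comparison with $u=0$ and (2.3) bound the relevant sublevel set as stated. Existence follows by weak-$\star$ compactness. The objective is quadratic on the cone of non-negative measures, and its values at $\nu$ and $u_\sigma$ differ by
$$\int q\,d(\nu-u_\sigma)+\tfrac12\|h\|^2 .$$
This gives (2.4) and (2.5). Uniqueness follows from the injectivity of $S$. $\square$

By uniqueness and compactness, $u_\sigma$ depends weakly-$\star$ continuously on $\zeta$. Since $\#$ is lower semicontinuous on non-negative measures, $\#u_\sigma$ is measurable. Its mean is controlled by the correlation between state and noise.

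**Proposition 2.4.** *For $\sigma>0$ we have $\sigma\,\mathbb E\,\#u_\sigma\le\mathbb E\,\xi(Su_\sigma)$.*

*Proof.* Fix $\zeta$, and let $Y(f)\in H$ be the optimal state for the target $z+f$. Adding two instances of (2.5) gives

$$
\|Y(f)-Y(f')\|^2\le\langle Y(f)-Y(f'),f-f'\rangle. \tag{2.6}
$$

The space $\mathcal F=\{S(\psi u_\sigma):\psi\in C(K)\}$ has dimension $\#u_\sigma$, possibly infinite, because $S$ is injective. Let $\Pi$ be the orthogonal projection onto its closure. If $h=S(\psi u_\sigma)$ and $\tau$ is small, then $(1+\tau\psi)u_\sigma$ satisfies (2.4) for the target $z+\tau h$, with the same $q$. Thus $Y(\tau h)=Y(0)+\tau h$.

Let $v$ be a weak cluster point of the bounded family $(Y(\tau e_i)-Y(0))/\tau$ as $\tau\to0$. Inserting $f=\tau e_i$ and $f'=\tau h$ in (2.6) and passing to the limit, we obtain
$$\|v\|^2+\langle h,e_i-v\rangle\le\langle v,e_i\rangle\qquad\text{for all }h\in\mathcal F.$$
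Since $\mathcal F$ is a linear space, $\Pi v=\Pi e_i$. Hence $\langle v,e_i\rangle\ge\|v\|^2\ge\|\Pi e_i\|^2$.

Increasing $\xi_i$ by $\tau$ has the same effect as adding $\sigma\tau e_i$ to $z$. So $\xi_i\mapsto\langle Su_\sigma,e_i\rangle$ is Lipschitz, and its derivative $\theta_i$ is at least $\sigma\|\Pi e_i\|^2$ wherever it exists. In particular, $\sum_i\theta_i\ge\sigma\,\#u_\sigma$ almost surely.

Gaussian integration by parts gives $\mathbb E\theta_i=\mathbb E[\xi_i\langle Su_\sigma,e_i\rangle]$. We sum over $i$. On the left we use monotone convergence. On the right we use the mean square convergence of $\zeta$ and the bound on $\|u_\sigma\|$. $\square$

**Remark 2.5 (Need for the perturbation).** Let $A=-\Delta$, let $\Omega,D,\omega_o$ be concentric balls, and take $K=\Sigma$ and $z\equiv1$. By uniqueness, $u_0$ is rotation invariant. For small $\alpha$ it is non-zero by (2.4). It is then a multiple of surface measure and has no atoms.

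## 3 Widths of tangent cones

Let $N\ge1$, and let $X\subset\Sigma$ have at most $N$ points. Define
$$\mathcal T_X=\{St:\ t\in\mathcal M(\Sigma),\ t\ge0\text{ on }\Sigma\setminus X\}.$$
This cone contains $S(u-\nu)$ whenever $u\ge0$ and $\nu$ is supported in $X$. We show that it lies close to a subspace of dimension $O(N^\kappa)$, uniformly in $X$.

The first step constructs a single non-negative function that vanishes on $X$ and dominates all functions vanishing there to a fixed order. We use the Ohsawa–Takegoshi theorem [18] in the following form. Let $U\subset\mathbb C^n$ be a bounded pseudoconvex domain, let $\psi$ be plurisubharmonic on $U$, and let $\psi(x)>-\infty$. Then there is a holomorphic $G$ on $U$ with
$$G(x)=1,\qquad \int_U|G|^2e^{-\psi}\le C(n,\operatorname{diam}U)\,e^{-\psi(x)}.$$
The way it is applied goes back to Demailly [8].

**Lemma 3.1.** *There is $g\in\mathcal A$ with $\|g\|_{\mathcal A}\le C$, $g=0$ on $X$ and $g>0$ on $\Sigma\setminus X$, such that*
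$$|F(x)|\le C\,g(x)\sup_{\mathbb B_{2R}}|F|\qquad(x\in\Sigma)$$
*for every bounded holomorphic $F$ on $\mathbb B_{2R}$ whose derivatives of order less than $2n$ vanish on $X$.*

*Proof.* Let $I$ be the Hilbert space of square integrable holomorphic functions on $\mathbb B_{2R}$ that vanish on $X$, and let $k_I$ be its reproducing kernel. The function $g(w)=k_I(w,\bar w)$ is holomorphic, and for real $x$,
$$g(x)=\sup\{|G(x)|^2:\ G\in I,\ \|G\|_{L^2}\le1\}.$$
This gives the sign conditions. The mean value inequality gives $|g(w)|^2\le k_I(w,w)\,k_I(\bar w,\bar w)\le C$ on $\mathbb B_R$.

Assume $\sup|F|=1$ and $F(x)\ne0$, and take $\psi=\log|F|$. We obtain $G$ with $G(x)=1$ and $\int|G|^2/|F|\le C/|F(x)|$. Near a point $x'\in X$ we have $F(w)=O(|w-x'|^{2n})$, so $1/|F|$ is not integrable there. Hence $G\in I$. Since $|F|\le1$, also $\|G\|_{L^2}^2\le C/|F(x)|$. Therefore $g(x)\ge|F(x)|/C$. $\square$

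Lemma 3.1 applies to functions holomorphic on a large polydisc, whereas adjoint states are only known to extend to small ones. The next lemma bridges this gap. For a positive trace class operator $T$, put
$$\Phi(T)=T(1+T)^{-1},\qquad \operatorname{eff}(T)=\operatorname{Tr}\Phi(T).$$
This is a smoothed count of the eigenvalues larger than $1$. Since $\Phi(T)\le1$ and $\Phi(T)\le T$, every finite-dimensional subspace $V$ satisfies

$$
\operatorname{eff}\Big(\int v\otimes v\,d\pi(v)\Big)\le\dim V+\int\operatorname{dist}(v,V)^2\,d\pi(v). \tag{3.1}
$$

Given a center $\hat x\in\mathbb R^n$ and a real point $x$ with $|x-\hat x|_\infty<s$, let
$$\varphi_s(x)=\big(((x-\hat x)/s)^\beta\big)_{\beta}\in\ell^2=\ell^2(\mathbb N_0^n).$$

**Lemma 3.2.** *Let $\mu\ge0$ be a finitely supported measure on $\{|x-\hat x|_\infty\le r/2\}$, and let $T_s=\int\varphi_s\otimes\varphi_s\,d\mu$. Then $s^{3n}\operatorname{eff}(T_s)$ is non-decreasing for $s\ge r$.*

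*Proof.* Write $T=T_s$. Let $U_i$ be the isometry of $\ell^2$ that shifts the index $\beta$ to $\beta+1_i$, where $1_i$ is the $i$-th unit multi-index. Since $U_i^*\varphi_s(x)=s^{-1}(x_i-\hat x_i)\varphi_s(x)$, we have $U_i^*TU_i\le T/4$. In the formula
$$\langle\Phi(T)v,v\rangle=\min_{v'}\big(\|v-v'\|^2+\langle Tv',v'\rangle\big)$$
replace $v$ by $U_iv$ and restrict $v'$ to the range of $U_i$. This shows $U_i^*\Phi(T)U_i\le\Phi(T/4)$. Therefore
$$\Phi(T)-U_i^*\Phi(T)U_i\ \ge\ 3T(1+T)^{-1}(4+T)^{-1}\ \ge\ \tfrac34B,\qquad B:=T(1+T)^{-2}.$$

For the diagonal entries this says $0\le\frac34B_\beta\le\Phi_\beta-\Phi_{\beta+1_i}$. Telescoping gives
$$\sum_\beta\beta_iB_\beta=\sum_\beta\sum_{j\ge1}B_{\beta+j1_i}\le\frac43\sum_\beta\Phi_{\beta+1_i}\le\frac43\operatorname{eff}(T).$$

Finally, $s\,\partial_s$ multiplies the entry of $\varphi_s$ with index $\beta$ by $-|\beta|$, and $T_s$ is continuously differentiable in trace norm. Hence
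$$s\,\partial_s\operatorname{eff}(T_s)=\operatorname{Tr}\big[(1+T)^{-2}s\,\partial_sT_s\big]=-2\sum_\beta|\beta|B_\beta\ge-3n\operatorname{eff}(T_s).\qquad\square$$

We also need a converse of (3.1). Its proof is the optimal design argument of Kiefer and Wolfowitz [15].

**Lemma 3.3.** *Let $E$ be a subset of a separable Hilbert space. Suppose that $\operatorname{eff}(\int v\otimes v\,d\pi)\le M$ for every finitely supported probability measure $\pi$ on $E$. Then some subspace $V$ with $\dim V\le2M$ satisfies $\operatorname{dist}(v,V)^2\le2M$ for all $v\in E$.*

*Proof.* If $E$ is finite, choose $\pi$ to maximize $\log\det(1+T)$, where $T=\int v\otimes v\,d\pi$. The derivative in the direction $\delta_v-\pi$ is non-positive. With $Z=\Phi(T)$, we thus have
$$0\le Z\le1,\qquad \operatorname{Tr}Z\le M,\qquad \langle(1-Z)v,v\rangle\le M\quad(v\in E).$$
For general $E$, exhaust a countable dense subset by finite sets and take a weak operator limit. It has the same three properties. The eigenvectors of $Z$ with eigenvalue greater than $1/2$ span the required space. $\square$

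When $\omega_o$ does not line $\Sigma$, we use an inverse inequality instead. It rests on the classical device of Hermite interpolation with a non-negative remainder; compare the moment comparison arguments in [24].

Put $D_\epsilon=\{x\in D:\operatorname{dist}(x,\Sigma)>\epsilon\}$. Fix $\epsilon<d_0/2$ so small that $D_{2\epsilon}$ is connected and contains $\overline\omega_o$, and that $\epsilon<\operatorname{dist}(\Sigma,\partial\Omega)$.

**Lemma 3.4.** *If $t\in\mathcal M(\Sigma)$ is non-negative on $\Sigma\setminus X$, then $\|y_t\|_{L^2(D_\epsilon)}\le C^N\|St\|$.*

*Proof.* We may assume $X=\{x^1,\dots,x^N\}$. Let $f\in L^2(D_\epsilon)$ with $\|f\|=1$. By [13, Theorem 1.4.2] there is a cutoff $\chi$, equal to $1$ on $\Sigma$ and supported within distance $\epsilon/2$ of it, with $|\partial^\beta\chi|\le(CN)^{|\beta|}$ for $|\beta|\le2nN$. By (2.1) and Leibniz' rule, $F=\chi p_f$ satisfies
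$$\sup_{\mathbb R^n}|\partial^\beta F|/\beta!\le C^N\qquad\text{for }|\beta|\le2nN .$$

Let $I_i$ denote Hermite interpolation in the variable $x_i$ at the $2N$ zeros of $P_i(x_i)=\prod_j(x_i-x_i^j)^2$. Put $Q=I_1\cdots I_nF$ and $P=\sum_iP_i$. A mixed divided difference of order $\beta$ is bounded by $\sup|\partial^\beta F|/\beta!$. Newton's formula and the identity $F-Q=\sum_iI_1\cdots I_{i-1}(1-I_i)F$ therefore give
$$\|Q\|_{\mathcal A}+\|P\|_{\mathcal A}\le C^N,\qquad |F-Q|\le C^NP\ \text{ on }\Sigma.$$
Since $P=0$ on $X$ and $t\ge0$ elsewhere, Lemma 2.2 with $\omega=D_{2\epsilon}$ yields
$$\Big|\int p_f\,dt\Big|\le\Big|\int Q\,dt\Big|+C^N\int P\,dt\le C^N\|y_t\|_{L^2(D_{2\epsilon})}.$$
Taking the supremum over $f$, we get $\|y_t\|_{L^2(D_\epsilon)}\le C^N\|y_t\|_{L^2(D_{2\epsilon})}$.

On the other hand, $y_t$ satisfies the analytic bounds (2.1) near $\overline{D_{2\epsilon}}$. Propagation of smallness for analytic functions [23] then gives a fixed $\vartheta\in(0,1)$ with
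$$\|y_t\|_{L^2(D_{2\epsilon})}\le C\|y_t\|_{L^2(\omega_o)}^{\vartheta}\|y_t\|_{L^2(D_\epsilon)}^{1-\vartheta}.$$
The two inequalities together prove the claim. $\square$

**Theorem 3.5.** *For every $X\subset\Sigma$ with at most $N$ points and every integer $k\ge CN^\kappa$, there is a subspace $V\subset H$ with $\dim V\le k$ and*

$$
\operatorname{dist}(h,V)\le C\exp(-ck^{1/n})\,\|h\|\qquad\text{for all }h\in\mathcal T_X. \tag{3.2}
$$

*Proof.* Suppose first that $\omega_o$ lines $\Sigma$. By (2.1) there is $r\in(0,1)$ such that, for every $\hat x\in\Sigma$, the map
$$f\mapsto\big(r^{|\beta|}\partial^\beta p_f(\hat x)/\beta!\big)_\beta$$
from $H$ to $\ell^2$ has norm at most $C$, and the Taylor series represents $p_f$ on the patch $\hat\Sigma=\{x\in\Sigma:|x-\hat x|_\infty\le r/2\}$. The adjoint $L$ of this map satisfies $S\delta_x=L\varphi_r(x)$ on $\hat\Sigma$. Cover $\Sigma$ by a fixed finite number of patches, and consider one of them.

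Let $s=6R$ and $m\in\mathbb N$. For $v\in\ell^2$, put $F_v(w)=\sum_\beta v_\beta((w-\hat x)/s)^\beta$. Let $W\subset\ell^2$ consist of those $v$ for which $v_\beta=0$ when $|\beta|<m$ and all derivatives of $F_v$ of order less than $2n$ vanish on $X$. This closed subspace has codimension at most $m^n+(2n)^nN$.

On $\mathbb B_{2R}$ we have $|w-\hat x|_\infty\le s/2$. So $|F_v|\le C2^{-m/2}\|v\|$ there for $v\in W$, by the Cauchy–Schwarz inequality. Lemma 3.1 now gives
$$\operatorname{dist}(\varphi_s(x),W^\perp)=\sup_{v\in W,\ \|v\|\le1}|F_v(x)|\le C2^{-m/2}g(x)\qquad(x\in\hat\Sigma).$$

Let $\pi$ be a finitely supported probability measure on $\hat\Sigma\setminus X$, and take $\mu=2^mg^{-2}\pi$ in Lemma 3.2. By (3.1), $\operatorname{eff}(T_s)\le C(N+m^n)$. Hence
$$\operatorname{eff}(T_r)\le(s/r)^{3n}\operatorname{eff}(T_s)\le M:=C(N+m^n).$$
Apply Lemma 3.3 to the vectors $2^{m/2}\varphi_r(x)/g(x)$, and map the resulting subspace into $H$ by $L$.

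Let $V$ be the sum of these spaces over all patches and of $\operatorname{span}\{S\delta_x:x\in X\}$. Then $\dim V\le C_1(N+m^n)$ for a constant $C_1$, and
$$\operatorname{dist}(S\delta_x,V)\le C\sqrt M\,2^{-m/2}g(x)\qquad\text{for all }x\in\Sigma.$$
If $t\ge0$ off $X$, then $\int g\,d|t|=\int g\,dt$, because $g$ vanishes on $X$. Lemma 2.2 with $\omega=\omega_o$ therefore gives
$$\operatorname{dist}(St,V)\le C\sqrt M\,2^{-m/2}\int g\,dt\le C\sqrt M\,2^{-m/2}\|St\|.$$
For $k\ge2C_1N$, the choice $m=\lfloor(k/(2C_1))^{1/n}\rfloor$ proves (3.2).

In the general case, split $\omega_o$ into a fixed finite number of small pieces. On each piece, replace $y_t$ by its Taylor polynomial of degree $m$ at a point of that piece. By (2.1) and Lemma 3.4, the error in $H$ is at most $C^N2^{-m}\|St\|$.

The equation $Ay_t=0$ determines such a Taylor polynomial linearly from its coefficients with $\beta_n\le1$. So the approximants lie in a space of dimension at most $C_2m^{n-1}$. Take $m=\lfloor(k/C_2)^{1/(n-1)}\rfloor$. If $k$ is at least a sufficiently large multiple of $N^{n-1}$, the error is at most $2^{-m/2}\|St\|$, which implies (3.2). $\square$

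**Corollary 3.6.** *The random variable $\Lambda_X=\sup\{\xi(h):h\in\mathcal T_X,\ \|h\|\le1\}$ satisfies $\mathbb E\Lambda_X^2\le CN^\kappa$.*

*Proof.* Bounded sets of measures are weakly-$\star$ separable, so the supremum may be taken over a fixed countable set. Let $k_0=\lceil CN^\kappa\rceil$ and $k_j=2^jk_0$, and let $V_j$ be the corresponding spaces from Theorem 3.5. Denote by $\Pi_j$ the projection onto $V_0+\dots+V_j$, which has rank at most $2k_j$. Expand
$$\xi(h)=\xi(\Pi_0h)+\sum_{j\ge0}\xi\big((\Pi_{j+1}-\Pi_j)h\big).$$
The restriction of $\xi$ to a space of dimension $k$ has mean square norm $k$. By (3.2) and Minkowski's inequality,
$$(\mathbb E\Lambda_X^2)^{1/2}\le\sqrt{k_0}+C\sum_{j\ge0}\sqrt{k_{j+1}}\exp(-ck_j^{1/n})\le C\sqrt{k_0}.\qquad\square$$

## 4 Approximation guarantees

We can now compare the convex problem with all the problems $(\mathcal P_N)$ at once.

**Theorem 4.1.** *Let Assumption 2.1 hold. There is $C_0=C_0(A,\Omega,\Sigma,\omega_o)$ such that, for every compact $K\subset\Sigma$ and all $z\in H$, $\alpha\ge0$, $\sigma>0$ and $N\ge1$,*
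$$\mathbb E\big[J(u_\sigma)+\sigma^2\,\#u_\sigma\big]\le J_N+C_0\sigma^2N^\kappa .$$
*In particular, $u_\sigma$ is almost surely a finite sum of point sources.*

*Proof.* By (2.3) and compactness, $(\mathcal P_N)$ has a solution $\nu$. Put $X=\operatorname{supp}\nu$ and $h=S(u_\sigma-\nu)\in\mathcal T_X$. Since $\mathbb E\xi(S\nu)=0$, Proposition 2.4 gives $\sigma^2\mathbb E\,\#u_\sigma\le\sigma\mathbb E\xi(h)$. Adding the expectation of (2.5), we find
$$\mathbb E\big[J(u_\sigma)+\sigma^2\#u_\sigma\big]\le J_N+\mathbb E\big[2\sigma\Lambda_X\|h\|-\tfrac12\|h\|^2\big]\le J_N+2\sigma^2\,\mathbb E\Lambda_X^2 .$$
Corollary 3.6 completes the proof. $\square$

Thus the noise variance acts as a price per source. To remove the additive loss in the cost, we need a way of thinning out a measure.

**Lemma 4.2.** *Let $\mu\ge0$ be a measure on $K\subset\Sigma$, and let $\lambda$ be a measure supported on at most $N$ points of $\Sigma$. For each integer $k\ge CN^\kappa$ there is $\mu'\ge0$ on $K$ with $\#\mu'\le k+1$ and*
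$$J(\mu')\le J(\mu)+C\exp(-ck^{1/n})\,\|S(\mu-\lambda)\|^2 .$$

*Proof.* Take $V$ from Theorem 3.5 for $X=\operatorname{supp}\lambda$, and let $\varepsilon$ be the factor in (3.2). After enlarging the threshold for $k$, we have $\varepsilon\le1/2$.

By the Richter–Tchakaloff theorem [2], the $\mu$-integrals of any $k+1$ continuous functions are reproduced by a non-negative measure $\mu'$ with at most $k+1$ atoms in $K$. We use it to match the projection of $S\mu$ onto $V$ and the integral of $p_{S\mu-z}+\alpha$. Then
$$J(\mu')=J(\mu)+\tfrac12\|S(\mu'-\mu)\|^2.$$
The vectors $h=S(\mu-\lambda)$ and $h'=S(\mu'-\lambda)$ lie in $\mathcal T_X$ and have the same projection onto $V$. Hence $\|h'\|\le\|h\|+\varepsilon\|h'\|$, so $\|h'\|\le2\|h\|$. It follows that $\|h-h'\|\le3\varepsilon\|h\|$. $\square$

**Theorem 4.3.** *Let Assumption 2.1 hold, let $K\subset\Sigma$, and suppose that $n=2$ or that $\omega_o$ lines $\Sigma$. For all $z\in H$, $\alpha\ge0$ and $N\ge1$ there is $\sigma_N\ge0$ such that, for every $\sigma\in[\sigma_N/2,\sigma_N]$,*
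$$\mathbb P\big(\#u_\sigma\le CN\ \text{ and }\ J(u_\sigma)\le J_N\big)\ge\tfrac12 .$$
*The constant $C$ depends only on $A,\Omega,\Sigma,\omega_o$.*

*Proof.* Let $\nu$ solve $(\mathcal P_N)$, and put $E=J_N-J(u_0)$. By (2.5), $\|S(u_0-\nu)\|^2\le2E$. If $E=0$, then $u_0=\nu$ and we take $\sigma_N=0$.

Otherwise, Lemma 4.2 with $\mu=u_0$ and $\lambda=\nu$ gives $N'\le CN$ such that $J_{N'}-J(u_0)\le E/4$. Set $\sigma_N^2=E/(4C_0N')$. For $\sigma\in[\sigma_N/2,\sigma_N]$, Theorem 4.1 shows that the non-negative variable
$$J(u_\sigma)-J(u_0)+\sigma^2\#u_\sigma$$
has mean at most $E/2$. By Markov's inequality it is at most $E$ with probability at least $1/2$. On that event, $J(u_\sigma)\le J_N$ and $\#u_\sigma\le E/\sigma^2\le16C_0N'$. $\square$

The value $\sigma_N$ depends on the data. If it is positive, a continuation that starts above it and halves $\sigma$ at each step meets the admissible interval.

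We turn to solid control domains, as used in [6]. The competing designs may now place their sources anywhere in $K$.

**Theorem 4.4.** *Let Assumption 2.1 hold with $\Sigma\subset K$, and suppose that $n=2$ or that $\omega_o$ lines $\Sigma$. For $\alpha,\sigma>0$, problem $(\mathcal R_\sigma)$ has a unique solution, and it is supported in $\Sigma$. For all $z\in H$ and $N\ge1$,*
$$\mathbb E\big[J(u_\sigma)+\sigma^2\,\#u_\sigma\big]\le J_N+C\sigma^2\big(N+\log^n(2+\sigma/\alpha)\big),$$
*where $C$ may also depend on $K$. For $\sigma\le\alpha$, the right side is at most $J_N+C\sigma^2N$.*

*Proof.* For $\psi\in C(\Sigma)$, let $\mathcal E\psi$ solve $A^*v=0$ in $\Omega\setminus\overline D$ with data $\psi$ on $\Sigma$ and $0$ on $\partial\Omega$. This defines a positive operator $\mathcal E:C(\Sigma)\to C(K)$. The set $\Omega\setminus\overline D$ is connected because $\Sigma$ is. The strong maximum principle and Hopf's lemma therefore give $1-\mathcal E1\ge c_1\operatorname{dist}(\cdot,\Sigma)$ on $K$, with $c_1>0$.

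For $u\ge0$ on $K$, put $\hat u=\mathcal E^*u$. Since $\mathcal E(p_f|_\Sigma)=p_f$ on $K$,

$$
S\hat u=Su,\qquad \int\zeta\,d\hat u=\int\zeta\,du,\qquad J(\hat u)\le J(u)-c_1\alpha\int\operatorname{dist}(x,\Sigma)\,du . \tag{4.1}
$$

Hence the unique solution of $(\mathcal R_\sigma)$ on $\Sigma$ is also the unique solution on $K$.

Let $\nu\ge0$ have at most $N$ atoms in $K$, and put $M=\int\operatorname{dist}(x,\Sigma)\,d\nu$. Moving each atom to a nearest point of $\Sigma$ gives a measure $\lambda$. Since $x\mapsto S\delta_x$ is Lipschitz on $K$,
$$\|S(\hat\nu-\lambda)\|=\|S(\nu-\lambda)\|\le CM.$$
Apply Lemma 4.2 on $\Sigma$ to $\hat\nu$ and $\lambda$, with $k=\lceil C_3(N+\log^n(2+M/\alpha))\rceil$. For $C_3$ large, its error term is at most $c_1\alpha M/2$. By (4.1) we obtain $\nu'\ge0$ on $\Sigma$ with $\#\nu'\le k+1$ and $J(\nu')\le J(\nu)-c_1\alpha M/2$. Theorem 4.1 on $\Sigma$ now gives
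$$\mathbb E\big[J(u_\sigma)+\sigma^2\#u_\sigma\big]\le J(\nu)-\tfrac12c_1\alpha M+C\sigma^2\big(N+\log^n(2+M/\alpha)\big).$$
With $\tau=\alpha M/\sigma^2$ we have $2+M/\alpha\le(1+\tau)(2+\sigma/\alpha)^2$. Since $C\log^n(1+\tau)-c_1\tau/2$ is bounded above for $\tau\ge0$, the claim follows on taking the infimum over $\nu$. $\square$

**Remark 4.5 (Robin conditions).** In Theorems 4.1 and 4.3, the boundary condition on $\partial\Omega$ enters only through the well-posedness of the adjoint equation in $\Omega$ and in $\Omega\setminus\overline D$. Both theorems therefore also hold for coercive Robin problems, such as the photon transport model in [6], under the same assumptions on $K$, $\Sigma$ and $\omega_o$.

## 5 Examples

The first example shows that some geometric condition is needed for $\kappa=1$ when $n\ge3$. Sources on an analytic curve can imitate a source at an isolated real point of the complexified curve, and this point may lie behind $\Sigma$.

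**Proposition 5.1.** *For every $n\ge3$ there is a configuration satisfying Assumption 2.1, with $A=-\Delta$, $K=\Sigma$ and $\alpha=0$, that has the following property. For every large $N$, some target satisfies $J_N=0$ and*
$$\liminf_{\sigma\to0}\sigma^{-2}\,\mathbb EJ(u_\sigma)\ge cN^{n-1}.$$

*Proof.* We first reduce the claim to a lower bound on $\Lambda_X$, by a small-noise argument as in [19]. Let $\nu=\sum_{x\in X}\delta_x$ and $z=S\nu$. The vector $h_\sigma=S(u_\sigma-\nu)/\sigma$ maximizes $\xi(h)-\frac12\|h\|^2$ over $\{St:\nu+\sigma t\ge0\}$. These sets increase to $\mathcal T_X$ as $\sigma\downarrow0$, so the maximum tends to $\frac12\Lambda_X^2$, which is almost surely finite. The maximum is also at most $\frac12\Lambda_X^2-\frac12(\Lambda_X-\|h_\sigma\|)^2$. Hence $\|h_\sigma\|\to\Lambda_X$. Since $J(u_\sigma)=\frac12\sigma^2\|h_\sigma\|^2$, by Fatou's lemma it suffices to find $X$ with $\mathbb E\Lambda_X^2\ge cN^{n-1}$.

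Let $D$ be the image of the ellipsoid $\{(x_1-3)^2/4+x_2^2+\dots+x_n^2<1\}$ under $x\mapsto x/|x|^2$. Then $0\notin\overline D$. With the complex bilinear dot product, put
$$e(w)=\Big(3+w+\frac1w,\ \frac{w-1/w}{2i},\ 0,\dots,0\Big),\qquad \gamma(w)=\frac{e(w)}{e(w)\cdot e(w)}.$$
The rational curve $\gamma$ maps the unit circle into $\Sigma$. Moreover $\gamma(0)=0$, because $e\cdot e\sim\frac34w^{-2}$ as $w\to0$.

Fix $x_*\in D$. The rational function $(x_*-\gamma)\cdot(x_*-\gamma)$ is positive at $w=0$ and $w=1$. Choose a bounded simply connected domain $U\subset\mathbb C$ containing these two points, whose closure avoids the zeros of this function and the poles of $\gamma$. Let $\omega_o\Subset D$ be a ball about $x_*$, so small that $(x-\gamma(w))\cdot(x-\gamma(w))\ne0$ on $\overline\omega_o\times\overline U$.

Let $\Omega$ be the ball of radius $L$ about $0$. Its Green function is
$$G(x,x')=c_n\Big[|x-x'|^{2-n}-\big(L^2-2x\cdot x'+|x|^2|x'|^2/L^2\big)^{(2-n)/2}\Big].$$
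For large $L$, the map $w\mapsto S\delta_{\gamma(w)}$ continues from a compact arc of the unit circle near $1$ to a bounded holomorphic map $\Gamma:U\to L^2(\omega_o;\mathbb C)$. Depending on the branch reached at $0$, the function $\Gamma(0)$ equals $G(\cdot,0)$ or $-G(\cdot,0)-2c_nL^{2-n}$.

Choose distinct points $w_1,\dots,w_N$ on the arc, and let $X=\{\gamma(w_j)\}$. If a unit vector $f\in H$ is orthogonal to all $S\delta_x$ with $x\in X$, then the bounded holomorphic function $\int\Gamma(w)f\,dx$ vanishes at every $w_j$. Map $U$ conformally onto the unit disc, fixing $0$, and divide by the Blaschke product of these zeros. This gives

$$
\operatorname{dist}\big(\Gamma(0),\ \operatorname{span}\{S\delta_x:x\in X\}\big)\le Ce^{-cN}. \tag{5.1}
$$

Every function $v$ harmonic near $\overline D$ satisfies $v|_{\omega_o}=S\rho_v$, where $\rho_v$ is the density on $\Sigma$ given by the normal derivative of $v-\mathcal Ev$ in the direction leaving $D$. Here $\mathcal E$ is the exterior extension from the proof of Theorem 4.4. Schauder estimates give $\|\rho_v\|_\infty\le C\|v\|_{C^3(\overline D)}$. Hopf's lemma gives $\rho_v>0$ for $v=1$ and for $v=G(\cdot,0)$. Thus $\pm\Gamma(0)=S\rho$ for a density $\rho\ge c>0$. By (5.1), there is a measure $\lambda$ on $X$ with $\|S(\rho-\lambda)\|\le Ce^{-cN}$.

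Let $V\subset H$ be the space of harmonic polynomials of degree at most $m$, so that $\dim V\ge cm^{n-1}$. For $m\ge1$ and $v\in V$ we have $\|v\|_{C^3(\overline D)}\le C^m\|v\|$, and hence $|\rho_v|\le C_4^m\|v\|\rho$. Take $m=\lfloor c_2N\rfloor$, with $c_2>0$ so small that $h_0=C_4^mS(\rho-\lambda)$ has norm at most $1$ for large $N$.

For every unit vector $v\in V$, the vector $(v+h_0)/2$ then belongs to $\mathcal T_X$ and has norm at most $1$. Consequently
$$2\,\mathbb E\Lambda_X\ge\mathbb E\sup_{v\in V,\ \|v\|=1}\xi(v)+\mathbb E\xi(h_0)\ge c\sqrt{\dim V},$$
which gives $\mathbb E\Lambda_X^2\ge cN^{n-1}$. $\square$

The second example shows that $(\mathcal P_N)$ is hard in the setting of Theorem 4.3, even for a fixed equation and geometry. Let $\Sigma$ be the unit sphere. A *site* is a point $(\tau,\sqrt{1-\tau^2},0,\dots,0)$, encoded by a rational number $\tau$.

**Proposition 5.2.** *Fix any $A,\Omega,\omega_o$ satisfying Assumption 2.1 with this $\Sigma$, and let $\alpha=0$. Given finite sets of sites $K$ and $K_0$, an integer $N$ and a rational $\varepsilon>0$, it is NP-hard to decide whether $J_N\le\varepsilon^2/2$ for the target $z=\sum_{x\in K_0}S\delta_x$.*

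*Proof.* We reduce from Partition: given positive integers $b_1,\dots,b_N$, decide whether $\sum_js_jb_j=0$ for some signs $s_j=\pm1$. Below, $B$ denotes bounds that are independent of $\eta$ and whose logarithms are polynomial in the input length. Take $\eta=4^{-l}$, with $l$ polynomially large, so that $B\sqrt\eta<1/4$ for each of these finitely many bounds.

Use the coordinate $\theta=\tau/\eta^2$, and put $\pi_j=\prod_{i\ne j}(j-i)$. Let $K_0$ consist of the sites $\theta=1,\dots,N$, and let $\mu$ be its counting measure. Let $K$ consist of the $N$ pairs $\theta=j\pm\eta b_j/\pi_j$. Set $\varepsilon=\eta^{2N+3/2}$. For a sign vector $s$, put $\theta_j=j+\eta s_jb_j/\pi_j$ and $P_s(\theta)=\prod_j(\theta-\theta_j)$. Then

$$
\Big|\int P_s\,d\mu+\eta\sum_js_jb_j\Big|\le B\eta^2. \tag{5.2}
$$

Suppose that $\sum_js_jb_j=0$. Let $\nu$ be the interpolatory quadrature rule for $\mu$ with nodes $\theta_j$. Its weights differ from $1$ by at most $B\eta$, so they are positive. The moments of $t=\nu-\mu$ of degree less than $N$ vanish, and $|\int\theta^N\,dt|\le B\eta^2$ by (5.2). Expanding $p_f$ in powers of $\tau$ along the curve of sites, we obtain
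$$\|St\|\le\sum_{k\ge N}C^{k+1}\eta^{2k}\Big|\int\theta^k\,dt\Big|\le B\eta^{2N+2}\le\varepsilon .$$

Conversely, suppose that $\nu\ge0$ has at most $N$ atoms in $K$ and that $t=\nu-\mu$ satisfies $\|St\|\le\varepsilon$. Apply Lemma 3.4 with $X=\operatorname{supp}t$, together with Lemma 2.2. This gives $|\int P\,dt|\le B\eta^{3/2}$ for each polynomial $P(\theta)$ used below, since these have degree at most $N$ and coefficients bounded by $B$.

Taking $P=1$ shows $\|\nu\|\le N+1$. If $\nu$ had no atom in the $j$-th pair, then $P=\prod_{i\ne j}(\theta-i)$ would give $|\int P\,dt|\ge1-B\eta$, which is impossible. So $\nu$ has exactly one atom in each pair, and these atoms define a sign vector $s$. Taking $P=P_s$ and using (5.2), we find $|\sum_js_jb_j|<1$. This integer is therefore zero. $\square$

The reduction uses exponentially close sites, so it concerns accuracies specified in binary. Theorem 4.3 is uniform in both the spacing and the accuracy, and covers these instances.

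## 6 Conclusion

After a Gaussian perturbation of the target, the measure space relaxation is a constant-factor approximation to the placement of non-negative point sources on an analytic hypersurface enclosing the observation domain. For operators satisfying Assumption 2.1, this holds in the plane without further conditions, and in higher dimensions when the observation domain lines the hypersurface. In general the sharp exponent in the cost estimate is $n-1$. The constants obtained here are not explicit and may be large. The proofs rely on non-negativity and analyticity, and they leave open what can be guaranteed for signed controls or for coefficients that are merely smooth.
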